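# Variable-Step Time-Delay Control Without Persistent Variation: Prescribed Accuracy and the Sampling Cost of Proactive Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kim and Cho proved ultimate boundedness of the sliding variable under Variable-step Time Delay Control (VTDC). Their theorem needs a persistently nonzero Time Delay Error (TDE), and its bound contains unknown constants. This paper modifies the control and timestep laws so that both restrictions disappear. For a known input matrix and a lumped uncertainty with an unknown Lipschitz constant, all but an explicitly bounded number of samples of the sliding variable lie within any prescribed tolerance $\varepsilon$. If the uncertainty has a derivative $a$ with a known Lipschitz bound, the tolerance holds at all times after five steps. The number of samples is then at most $\frac14\int\sqrt{\|a\|/\varepsilon}\,dt$ plus an explicit correction. Every deterministic proactive controller with this guarantee needs the same leading term and a correction of the same order, on every uncertainty that uses at most half of the bound. For small tolerances and zero initial error, the accuracy and the leading term extend to a class of unknown nonlinear plants, including spacecraft with unknown inertia and time-varying actuator degradation. Measurements are assumed exact and inputs unsaturated.

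## I. Introduction

A digital attitude controller holds each torque command until its next update, and every update consumes sensing and computing resources. Two questions follow. Can a prescribed accuracy be guaranteed when the disturbances are unknown? How many updates does that guarantee require?

Event-triggered control monitors the state and reacts when a condition fails. Self-triggered, or proactive, control fixes the next measurement time in advance [2]. Proactive designs for nonlinear systems commonly rely on a model and on uncertainty bounds [3], [4]. For known linear plants, nearly maximal average intervals can be computed from finite abstractions [5]. For uncertain plants, a stabilizing sampling period can be found by an adaptation that eventually stops [6], and error bounds can be enforced by sampled-data or event-triggered funnel control [7], [8].

Time Delay Control (TDC) estimates the uncertainty from the preceding interval [9]. With a fixed period $h$, this gives a sliding band of order $h^2$ [10], and higher-order extrapolation gives order $h^3$ at the samples [11]. Seeber and Andritsch [12] attain the best worst-case accuracy for Lipschitz disturbances, and Zapf et al. [13] attain the optimal orders for relative degree two. These results take the period as given.

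Kim and Cho [1] adapt the period of TDC by a stepsize rule from numerical integration [14]. With $\varepsilon$ denoting their tolerance, their main stability result [1, Theorem 2] is

$$\limsup_{n\to\infty}\|s_n\|\le\frac{r_{\max}\,\varepsilon+\kappa h_{\max}^2}{1-\bar\gamma},\tag{1}$$

where $r_{\max}\ge1$, $0\le\bar\gamma<1$, and $\kappa$ is an unspecified remainder constant. The theorem assumes that the TDE magnitude is at least $\psi_{\min}h_n^2$ on every step. Since $h_{\max}^2$ is proportional to $\varepsilon/\psi_{\min}$, the bound diverges as $\psi_{\min}\to0$. The theorem also presupposes a regime in which the TDE is regulated, and its scheduling signal contains the unmeasured disturbance.

This paper keeps the algebraic, proactive structure of VTDC and changes both of its laws. The contributions are as follows.

- (Prescribed Ultimate Bound) Under the Lipschitz hypothesis of [1] alone, the right-hand side of (1) is replaced by $\varepsilon$. Only measured signals are used, and no uncertainty bound is needed (Theorem 2).

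- (Sampling Cost to Second Order) Suppose that the uncertainty has an $L$-Lipschitz derivative $a$, with $L$ known. The tolerance then holds at all times after five steps. Up to an additive constant, the number of samples is at most
$$\frac14\int\sqrt{\frac{\|a\|}{\varepsilon}}\,dt+28\int\min\Big\{\frac{L}{\|a\|},\Big(\frac{L}{16\varepsilon}\Big)^{1/3}\Big\}dt .$$
Whenever $a$ is $L/2$-Lipschitz, every deterministic proactive controller with the same guarantee needs this many samples with $1/24$ in place of $28$ (Theorems 3 and 4).

- (Unknown Nonlinear Plants) For sufficiently regular plants with an unknown invertible input matrix, stable reduced dynamics and zero initial error, the accuracy and the leading term persist for small $\varepsilon$. No hypothesis on the closed-loop trajectory is made (Theorems 5 and 6).

Several ingredients are borrowed. The leading term is the known asymptotic segment count for offline piecewise linear approximation of a known function [15]. Disturbance extrapolation appears in [11], terminating adaptation in [6], lower bounds by indistinguishable disturbances in [12], [13], and identification by short input perturbations in [16]. To the best of our knowledge, the proactive rule below and the matching second-order bounds are new.

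## II. Variable-Step Time Delay Control Framework

This section defines the control law, derives its exact error dynamics and introduces the timestep rule. Accuracy and sampling cost are then treated in turn. Norms are Euclidean.

### A. Controller Design

As in [1], consider $\dot x=f(x,t)+g[u+d(t)]$ with sliding variable $s=\mathbf Cx\in\mathbb R^N$, where $\mathbf Cg$ is constant, known and invertible. With $v=\mathbf Cgu$ and $w(t)=\mathbf Cf(x(t),t)+\mathbf Cgd(t)$,

$$\dot s=v+w.\tag{2}$$

The sampling instants are $0=t_0<t_1<\cdots$. Write $h_n=t_n-t_{n-1}$ and $s_n=s(t_n)$. The input equals $v_n$ on $[t_n,t_{n+1})$.

**Assumption 1** (*Lipschitz Lumped Uncertainty*). The solution exists on every scheduled interval, and along it $w$ is Lipschitz with a constant $L_1>0$ unknown to the controller.

The Lipschitz condition follows from [1, Assumption 2]. From the samples, form

$$D_n=\frac{s_n-s_{n-1}}{h_n},\qquad \hat w_n=D_n-v_{n-1},\qquad \hat a_n=\frac{2(\hat w_n-\hat w_{n-1})}{h_n+h_{n-1}}.\tag{3}$$

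Thus $\hat w_n$ is the mean of $w$ on $[t_{n-1},t_n]$, and $\hat a_n$ estimates $\dot w$. The inputs $v_0,v_1$ are arbitrary. For $n\ge2$, once $h_{n+1}$ has been chosen, set

$$p_{n+1}=\frac{h_{n+1}^2}{16}\hat a_n,\qquad v_n=v_{n-1}+\frac{p_{n+1}-s_n}{h_{n+1}}-D_n-\frac{h_n+h_{n+1}}2\hat a_n.\tag{4}$$

The next sample is steered to $p_{n+1}$ instead of zero. Under a held input, $s$ follows an approximate parabola, and this offset centers the parabola in the tolerance ball.

### B. Error Dynamics

**Lemma 1** (*Exact Intersample Identity*). For $n\ge2$, $\theta\in[0,1]$ and $\tau=\theta h_{n+1}$,

$$s(t_n+\tau)=[1-8\theta(1-\theta)]\,p_{n+1}+(1-\theta)(s_n-p_{n+1})+E_n(\tau),\tag{5}$$

where the bracket lies in $[-1,1]$ and

$$E_n(\tau)=\int_{t_n}^{t_n+\tau}(w-\hat w_n)\,dt-\tfrac12\tau(\tau+h_n)\hat a_n.\tag{6}$$

In particular, for $n\ge3$,

$$s_n-p_n=E_{n-1}(h_n)=\tfrac12h_n(h_n+h_{n-1})(\hat a_n-\hat a_{n-1}).\tag{7}$$

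If $w$ is $L_1$-Lipschitz, then $\|\hat a_n\|\le L_1$ for $n\ge2$, and

$$\|s(t)\|\le3L_1\max\{h_{n-1},h_n,h_{n+1}\}^2\quad\text{for }t\in[t_n,t_{n+1}],\ n\ge3.\tag{8}$$

If $\dot w$ is $L$-Lipschitz, then for $n\ge2$ and $n\ge3$, respectively,

$$\|E_n(\tau)\|\le\frac L6\tau(\tau+h_n)(\tau+h_n+h_{n-1}),\qquad\|\hat a_n-\hat a_{n-1}\|\le\frac L3(t_n-t_{n-3}).\tag{9}$$

*Proof.* Integrating (2) with the input (4) gives
$$s(t_n+\tau)=(1-\theta)s_n+\theta p_{n+1}-\tfrac12\tau(h_{n+1}-\tau)\hat a_n+E_n(\tau).$$
This is (5), and $\theta=1$ gives (7).

Let $y$ be a primitive of $w$. In terms of divided differences, $\hat a_n=2y[t_{n-2},t_{n-1},t_n]$, and for $\tau>0$,
$$\begin{aligned}E_n(\tau)&=\tau(\tau+h_n)\big(y[t_{n-1},t_n,t_n+\tau]-\tfrac12\hat a_n\big)\\&=\tau(\tau+h_n)(\tau+h_n+h_{n-1})\,y[t_{n-2},t_{n-1},t_n,t_n+\tau].\end{aligned}$$
We use the Hermite–Genocchi formula [17]: if $y^{(k-1)}$ is Lipschitz, then $k!$ times a divided difference of order $k$ is a weighted average of $y^{(k)}$ over the interval spanned by the nodes.

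The case $k=3$, together with (7), gives (9). The case $k=2$ gives $\|\hat a_n\|\le L_1$ and $\|E_n(\tau)\|\le L_1\tau(\tau+h_n)$. With $\bar h$ the maximum in (8), equations (5) and (7) then yield
$$\|s(t)\|\le2\|p_{n+1}\|+\|p_n\|+2L_1\bar h^2\le3L_1\bar h^2.\qquad\blacksquare$$

### C. Step Variation Algorithm

Fix the tolerance $\varepsilon>0$. For $A\ge0$ and $\Lambda>0$, let $H(A,\Lambda)$ be the unique positive root of

$$Ah^2+\Lambda h^3=16\varepsilon.\tag{10}$$

This root has a closed form and decreases in both arguments. Choose any $\Lambda_0>0$, set $h_{\max}=(16\varepsilon/\Lambda_0)^{1/3}$, and take any $h_1,h_2\in(0,h_{\max}]$. Put $\Lambda_1=\Lambda_2=\Lambda_0$ and, for $n\ge3$,

$$\Lambda_n=\begin{cases}2\Lambda_{n-1},&\text{if }72\|\hat a_n-\hat a_{n-1}\|>\Lambda_{n-1}(t_n-t_{n-3}),\\ \Lambda_{n-1},&\text{otherwise.}\end{cases}\tag{11}$$

The timestep rule is

$$h_{n+1}=H(\|\hat a_n\|,\Lambda_n),\qquad n\ge2.\tag{12}$$

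By (4) and (10), the target leaves a cubic margin for the extrapolation error:

$$\|p_{n+1}\|=\varepsilon-\Lambda_nh_{n+1}^3/16.\tag{13}$$

The cost of this margin is measured by

$$\Phi(A,\Lambda)=\min\Big\{\frac\Lambda A,\Big(\frac{\Lambda}{16\varepsilon}\Big)^{1/3}\Big\},\tag{14}$$

with $\Lambda/0=\infty$. For $c>0$, the ratio $\Phi(A,c\Lambda)/\Phi(A,\Lambda)$ lies between $1$ and $c$.

**Lemma 2** (*Properties of the Step Map*). Let $b,b'\in\mathbb R^N$, $h=H(\|b\|,\Lambda)$ and $h'=H(\|b'\|,\Lambda)$. Then

(i) $|h^{-2}-h'^{-2}|\le\|b-b'\|/(16\varepsilon)$;

(ii) $\|h^2b-h'^2b'\|\le\max\{h,h'\}^2\|b-b'\|$;

(iii) $\frac14\Phi(A,\Lambda)\le H(A,\Lambda)^{-1}-\frac14\sqrt{A/\varepsilon}\le\Phi(A,\Lambda)$ for all $A\ge0$.

*Proof.* Assume $\|b\|\ge\|b'\|$, so that $h\le h'$. Part (i) follows from
$$0\le16\varepsilon(h^{-2}-h'^{-2})=\|b\|-\|b'\|+\Lambda(h-h').$$

For (ii), equation (10) gives
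$$0\le\Lambda(h'^3-h^3)=h^2\|b\|-h'^2\|b'\|\le h'^2(\|b\|-\|b'\|).$$
Therefore
$$\|h^2b-h'^2b'\|^2=(h^2\|b\|-h'^2\|b'\|)^2+2h^2h'^2(\|b\|\|b'\|-b^Tb')\le h'^4\|b-b'\|^2.$$

For (iii), put $\nu=1/H(A,\Lambda)$, $\nu_0=\frac14\sqrt{A/\varepsilon}$, $\mu=(\Lambda/(16\varepsilon))^{1/3}$ and $M=\max\{\nu_0,\mu\}$. Then $\nu^3=\nu_0^2\nu+\mu^3$, which implies $M\le\nu\le\sqrt2M$. Hence $\nu-\nu_0=\mu^3/[\nu(\nu+\nu_0)]$ lies between $\mu^3/(4M^2)$ and $\mu^3/M^2=\Phi(A,\Lambda)$. ∎

**Theorem 1** (*Timestep Update Rule*). Under Assumption 1, the number $K$ of doublings in (11) satisfies

$$K\le\bar K:=\log_2\max\{1,\Lambda^\sharp/\Lambda_0\},\qquad\Lambda^\sharp:=900L_1^{3/2}\varepsilon^{-1/2}.\tag{15}$$

Zeno behavior is excluded, since for $n\ge3$,

$$\min\Big\{\frac{h_{\max}}2,\frac14\sqrt{\frac\varepsilon{L_1}}\Big\}\le h_n\le h_{\max}.\tag{16}$$

Moreover, for any $w$ and any $n\ge3$ with $\Lambda_{n-3}=\Lambda_n$,

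$$\rho^{-1}\le h_{n+1}/h_n\le\rho,\qquad\rho:=\sqrt{25/24}.\tag{17}$$

*Proof.* A doubling at $n$ requires $\Lambda_{n-1}h_n<144L_1$. Then (10) gives $16\varepsilon<145L_1h_n^2$, and so
$$\Lambda_n<288L_1/h_n<72\sqrt{145}\,L_1^{3/2}\varepsilon^{-1/2}<\Lambda^\sharp.$$
This proves (15). If $h$ is the left-hand side of (16), then
$$L_1h^2+\max\{\Lambda_0,\Lambda^\sharp\}h^3\le(1/16+900/64)\varepsilon<16\varepsilon,$$
and (16) follows from the monotonicity of $H$.

For (17), let $\Lambda=\Lambda_n$ and $h_\Lambda=H(0,\Lambda)$. The steps $h_{n-2},\dots,h_{n+1}$ are at most $h_\Lambda$. Since no doubling occurs at $n$, Lemma 2(i) gives
$$|h_{n+1}^{-2}-h_n^{-2}|\le\frac{3\Lambda h_\Lambda}{72\cdot16\varepsilon}=\frac1{24h_\Lambda^2}\le\frac1{24}\min\{h_n^{-2},h_{n+1}^{-2}\}.\qquad\blacksquare$$

### D. Convergence of the Sliding Variable

**Theorem 2** (*Prescribed Ultimate Bound*). Let Assumption 1 hold. For every $\varepsilon>0$, every $\Lambda_0>0$ and every initial state, at most $5\bar K$ indices $n\ge5$ have $\|s_n\|>\varepsilon$. In particular,
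$$\limsup_{n\to\infty}\|s_n\|\le\varepsilon.$$
In addition, $\|s(t)\|\le3L_1h_{\max}^2$ for all $t\ge t_3$.

*Proof.* Call $n\ge5$ *regular* if $\Lambda_{n-5}=\Lambda_n$. At most $5K$ indices $n\ge5$ are not regular. For regular $n$, (17) gives $h_{n-1},h_{n-2}\le\rho^2h_n$. By (7) and the absence of a doubling at $n$,
$$\|s_n-p_n\|\le\frac{\Lambda_n}{24}\rho^6h_n^3\le\frac{\Lambda_n}{16}h_n^3.$$
Together with (13), this gives $\|s_n\|\le\varepsilon$. The last assertion follows from (8). ∎

The exceptional samples may occur late, because the uncertainty may become faster at any time. Like (1), the bound $\varepsilon$ concerns the sampling instants. Arbitrarily rare random measurements extend it to continuous time.

**Corollary 1** (*Intersample Accuracy Without Known Bounds*). Measure $s$ also at the points of a Poisson process of any rate $q>0$. At $t_n$, $n\ge3$, double $\Lambda$ if the test in (11) holds or if one of these measurements in $(t_{n-1},t_n]$ had norm above $\varepsilon$. Suppose that $f$ and $d$ are deterministic and that Assumption 1 holds with the same $L_1$ for all realizations. Then, almost surely, $\limsup_{t\to\infty}\|s(t)\|\le\varepsilon$.

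*Proof.* Suppose that $\Lambda_j\ge\Lambda^\sharp$ for some $j\ge2$. By the proof of Theorem 1, the test in (11) never holds again. All later steps satisfy $3L_1h^2\le3(16/900)^{2/3}\varepsilon<\varepsilon$, so (8) gives $\|s\|\le\varepsilon$ after $t_{j+2}$. Hence there are at most $\bar K+3$ doublings, and the steps are bounded away from zero.

Let $T_n$ be the time spent in $\{\|s\|>\varepsilon\}$ during $[t_n,t_{n+1}]$. It is determined by the history up to $t_n$. Given this history, a doubling at $t_{n+1}$ has probability at least $1-e^{-qT_n}\ge qT_n/(1+qh_{\max})$. Thus
$$\mathbb E\sum_{n\ge3}T_n\le(\bar K+3)(q^{-1}+h_{\max}).$$
On $[t_n,t_{n+1})$ we have $\|\dot s-D_{n+1}\|\le L_1h_{\max}$, and the quotients $D_{n+1}$, $n\ge3$, are bounded by (8). So $s$ is Lipschitz on $[t_3,\infty)$. Since $\sum T_n$ is almost surely finite, the claim follows. ∎

**Remark 1.** No deterministic rule for (2) has this property for all Lipschitz $w$ unless its steps tend to zero for $w=0$. Otherwise, translates of one large smooth bump can be added to $s$ inside infinitely many steps. This keeps $w$ Lipschitz and changes no sample.

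### E. Sampling Cost

In this subsection, $w$ in (2) is a function of time alone. Let $\mathcal W(L)$, $L>0$, be the class of signals whose derivative $a=\dot w$ is $L$-Lipschitz. For a compact interval $I$, let $\mathcal N(I)$ be the number of sampling instants in $I$, and define

$$\mathcal N_0(I)=\frac14\int_I\sqrt{\frac{\|a(t)\|}\varepsilon}\,dt,\qquad\mathcal R_L(I)=\int_I\Phi(\|a(t)\|,L)\,dt.\tag{18}$$

**Theorem 3** (*Intersample Accuracy and Sample Count*). Let $w\in\mathcal W(L)$ and apply (4), (11), (12) with $\Lambda_0=24L$. Then $\|s(t)\|\le\varepsilon$ for all $t\ge t_5$, and for every $I$,

$$\mathcal N(I)\le\mathcal N_0(I)+28\,\mathcal R_L(I)+6.\tag{19}$$

If instead $\Lambda_0<24L$, the count satisfies $\mathcal N(I)\le\mathcal N_0(I)+52\,\mathcal R_L(I)+6+5\log_2(48L/\Lambda_0)$.

*Proof.* By (9), a doubling requires $\Lambda_{n-1}<24L$. So none occurs if $\Lambda_0=24L$, and $\Lambda_n<48L$ if $\Lambda_0<24L$.

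Let $\Lambda_0=24L$, $n\ge5$ and $h=h_{n+1}$. By (17), the steps $h_{n-2},\dots,h_{n+1}$ are at most $\bar h=\rho^3h$. From (7), (9) and Lemma 2(ii),
$$\|E_n(\theta h)\|\le\theta L\bar h^3,\qquad\|s_n-p_n\|\le L\bar h^3,\qquad\|p_n-p_{n+1}\|\le L\bar h^3/16.$$
Since $17\rho^9<21$, equations (5) and (13) give
$$\|s(t_n+\theta h)\|\le\varepsilon-\tfrac{24}{16}Lh^3+\tfrac{17}{16}\rho^9Lh^3\le\varepsilon.$$

For the count, in either case, let $n$ be regular, $h=h_{n+1}$ and $t\in[t_n,t_{n+1}]$. Since $\hat a_n$ is an average of $a$ over $[t_{n-2},t_n]$,
$$\|\hat a_n-a(t)\|\le L(1+\rho+\rho^2)h\le4Lh.$$
By (10), $h\ge H(\|a(t)\|,\Lambda_n+4L)$. Lemma 2(iii) then shows that the integral of $\frac14\sqrt{\|a\|/\varepsilon}+\Phi(\|a\|,\Lambda_n+4L)$ over this step is at least one. At most $5+5K$ steps lack a regular index, and $I$ contains at least $\mathcal N(I)-1$ complete steps. Summation gives both counts and excludes Zeno behavior. ∎

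The lower bounds rest on the following lemma.

**Lemma 3** (*Counting*). Let $a$ be continuous, and let $I$ be cut at $n$ points. Call a subinterval *free* if its interior contains no cut and its length $h$ is at most $2(16\varepsilon/L)^{1/3}$.

(i) If $\|a(t)\|h^2\le16\varepsilon+Lh^3$ at every point of every free interval, then $n\ge\mathcal N_0(I)-8\mathcal R_L(I)-1$.

(ii) If $\|a(t)\|h^2\le16\varepsilon-Lh^3$ at every point of every free interval, then $n\ge\mathcal N_0(I)+\frac14\mathcal R_L(I)-1$.

*Proof.* Let $\ell(t)$ be the length of the piece containing $t$, so that $\int_Idt/\ell(t)\le n+1$. Fix $t$, and define $\nu_0$, $\mu$ and $\Phi$ as in Lemma 2, with $A=\|a(t)\|$ and $\Lambda=L$.

For (i), it suffices to show $1/\ell(t)\ge\nu_0-8\Phi$. If $\nu_0\le2\mu$, then $\Phi\ge\mu/4$ and this is immediate. Otherwise $\Phi=\mu^3/\nu_0^2<\nu_0/8$, and $k=\nu_0-\Phi$ satisfies $k>\mu$ and
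$$k(\nu_0^2-k^2)=k\Phi(\nu_0+k)>\tfrac{105}{64}\mu^3.$$
A free interval of length $1/k$ containing $t$ would give $k(\nu_0^2-k^2)\le\mu^3$. Hence $\ell(t)<1/k$.

For (ii), the hypothesis excludes a free interval of length $2/\mu$, so every piece is free. Thus $\ell(t)\le H(\|a(t)\|,L)$, and Lemma 2(iii) applies. ∎

**Definition 1** (*Safe Proactive Controller*). A deterministic proactive controller chooses, at each sampling instant, the held input and the next sampling instant as functions of the measurements so far. It takes finitely many samples in bounded time. It is *$L$-safe after $T_0$* if, from the given initial state, $\|s(t)\|\le\varepsilon$ for all $t\ge T_0$ and all $w\in\mathcal W(L)$.

With $\Lambda_0=24L$, the controller of Theorem 3 is $L$-safe after $5h_{\max}$.

**Theorem 4** (*Lower Bounds*).

(a) Let $w\in\mathcal W(L)$. Every piecewise constant input that keeps $\|s\|\le\varepsilon$ on $I$ switches at least $\mathcal N_0(I)-8\mathcal R_L(I)-1$ times in $I$, even if it is designed with full knowledge of $w$.

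(b) Let a deterministic proactive controller be $L$-safe after $T_0$. For every $w\in\mathcal W(L/2)$ and every $I\subset[T_0,\infty)$,

$$\mathcal N(I)\ge\mathcal N_0(I)+\tfrac1{24}\mathcal R_L(I)-1.\tag{20}$$

*Proof.* Suppose that $v$ is constant inside $[b,b+h]\subset I$. Then
$$s(b)-2s(b+h/2)+s(b+h)=h^2\bar a/4,$$
where $\bar a$ is the average of $a$ against the symmetric triangular density on this interval. Under that density, the mean distance to any $t\in[b,b+h]$ is at most $h/2$. So $w\in\mathcal W(L')$ implies

$$\|a(t)\|h^2\le4\big(\|s(b)\|+2\|s(b+h/2)\|+\|s(b+h)\|\big)+L'h^3/2.\tag{21}$$

Part (a) follows from Lemma 3(i).

For (b), suppose that $(b,b+h)$ contains no sampling instant. For any unit vector $\xi$, the signal $w+\frac L4(t-b)_+^2\xi$ belongs to $\mathcal W(L)$. It produces the same measurements up to time $b$, and hence the same input on $(b,b+h)$. It therefore adds $L\tau^3\xi/12$ to $s(b+\tau)$. Safety for every $\xi$ forces the original trajectory to satisfy
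$$\|s(b+\tau)\|\le\varepsilon-L\tau^3/12,\qquad0\le\tau\le h.$$
Substituting this into (21) with $L'=L/2$ gives
$$\|a(t)\|h^2\le16\varepsilon-\tfrac5{12}Lh^3+\tfrac14Lh^3=16\varepsilon-\tfrac16Lh^3.$$
Lemma 3(ii) and $\mathcal R_{L/6}\ge\mathcal R_L/6$ yield (20). ∎

The bounds (19) and (20) hold for every $\varepsilon$ and for each individual $w\in\mathcal W(L/2)$. They also show what a nonvanishing rate of variation is needed for.

**Corollary 2** (*Role of Persistent Variation*). Fix $w\in\mathcal W(L/2)$, $T_0>0$ and an interval $I\subset[T_0,\infty)$ of positive length. Let $X(\varepsilon)$ be the least value of $\mathcal N(I)-\mathcal N_0(I)$ among controllers that are $L$-safe after $T_0$. As $\varepsilon\to0$:

(i) $X$ stays bounded if and only if $a$ has no zero in $I$;

(ii) $X=\Theta(\ln(1/\varepsilon))$ if $a$ has a finite, nonzero number of zeros in $I$ and $\|a(t)\|$ is comparable to $|t-t_*|$ near each zero $t_*$;

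(iii) $X=O(\varepsilon^{-1/3})$ always, and $X=\Theta(\varepsilon^{-1/3})$ if $a$ vanishes on a subinterval of positive length.

*Proof.* For small $\varepsilon$ we have $5h_{\max}\le T_0$, so $\mathcal R_L/24-1\le X\le28\mathcal R_L+6$. By monotone convergence, $\mathcal R_L(I)\to L\int_Idt/\|a\|$. For Lipschitz $a$, this integral is finite exactly when $a$ has no zero in $I$. Parts (ii) and (iii) follow by integrating (14). ∎

## III. Practical Implementation

Inertia errors and actuator degradation make the lumped uncertainty jump whenever the input does. Such jumps are excluded by Assumption 1 and by [1, Assumption 2]. This section admits them and places its hypotheses on the plant rather than on the trajectory. Let $x=(e,s)$ obey

$$\dot e=\varphi(t,x),\qquad\dot s=F(t,x)+G(t,x)u,\qquad x(0)=0,\tag{22}$$

with $u\in\mathbb R^N$. Only $s$ is measured, and $\varphi,F,G$ are unknown.

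**Assumption 2** (*Regular Plant*). On $\{t\ge0,\ \|x\|\le r_0\}$, for some $r_0>0$:

1. The maps $\varphi,F,G$ are bounded and Lipschitz, and $G^{-1}$ exists and is bounded.
2. There are $c_1,c_2>0$ with $e^T\varphi\le-c_1\|e\|^2+c_2\|e\|\|s\|$.
3. With $G_*(t)=G(t,0)$, the equivalent control $u_*(t)=-G_*(t)^{-1}F(t,0)$ has a Lipschitz derivative.

In (18) we now take $a=-G_*\dot u_*$, which is bounded and Lipschitz.

### A. Implementation Procedure

Let $\xi_0=0$, and let $\xi_1,\dots,\xi_N$ be the coordinate vectors. A *probe* of width $\ell$ about $\bar u$ applies the inputs $\bar u+\sqrt\varepsilon\,\xi_i$, $i=0,\dots,N$, on consecutive intervals of length $\ell$. From the difference quotients $D^0,\dots,D^N$ of $s$ on these intervals, it returns
$$\hat G=\varepsilon^{-1/2}\,[D^1-D^0,\ \dots,\ D^N-D^0].$$

Set $\delta=\varepsilon^{1/4}$, or $\delta=0$ if $G_*$ is known to be constant. Fix a gain $\Lambda$ and proceed as follows.

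1. On $[0,t_0]$, where now $t_0=(N+1)\varepsilon^2$, run a probe of width $\varepsilon^2$ about zero. Then hold $u_0=u_1=-\hat G^{-1}D^0$ for two steps $h_1=h_2=\varepsilon$, and put $v_0=v_1=0$.
2. For $n\ge2$, compute $h_{n+1}$ and $v_n$ from (3), (4) and (12), with $\Lambda_n=\Lambda$ and with $\varepsilon'=(1-\Lambda\delta)\varepsilon$ in place of $\varepsilon$ in (10). Apply $u_n=u_{n-1}+\hat G^{-1}(v_n-v_{n-1})$, using the latest $\hat G$.
3. If $\delta>0$ and the latest probe began at least $\delta$ time units before $t_n$, open this step with a probe of width $\varepsilon^{3/4}$ about $u_n$.

Probe measurements do not enter (3), but they are counted in $\mathcal N(I)$.

### B. Accuracy and Sampling Cost

**Theorem 5** (*Unknown Nonlinear Plant*). Under Assumption 2, there are $C,\Lambda_*,\varepsilon_*>0$, depending only on $N$ and the constants of that assumption, with the following property. If $\varepsilon\le\varepsilon_*$ and $\Lambda_*\le\Lambda\le\varepsilon^{-1/8}$, the closed loop exists for all $t\ge0$ and satisfies $\|u\|\le C$, $\|e\|\le C\varepsilon$ and $\|s\|\le2\varepsilon$. Moreover, $t_3\le C\varepsilon^{1/3}$, $\|s(t)\|\le\varepsilon$ for all $t\ge t_3$, and for every $I$,

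$$\mathcal N(I)\le\mathcal N_0(I)+2\mathcal R_\Lambda(I)+C\Lambda\delta\varepsilon^{-1/2}|I|+C.\tag{23}$$

*Proof.* See Appendix A. ∎

Call a trajectory *admissible* if $\|s\|\le2\varepsilon$ for $t\ge0$ and $\|s\|\le\varepsilon$ for $t\ge T_0$.

**Theorem 6** (*Lower Bounds for the Nonlinear Plant*). Under Assumption 2, there are $C,c,L_*>0$ such that the following hold for every $I\subset[T_0,\infty)$.

(a) For small $\varepsilon$, every piecewise constant input with an admissible trajectory switches at least $\mathcal N_0(I)-C\mathcal R_1(I)-1$ times in $I$.

(b) Let $L\ge L_*$, and let $\varepsilon$ be small in terms of $L$ and the plant. Suppose that a deterministic proactive controller gives an admissible trajectory whenever $u$ in (22) is replaced by $u+d(t)$, with $\|d\|,\|\dot d\|\le1$ and $\dot d$ $L$-Lipschitz. Then, for $d=0$,
$$\mathcal N(I)\ge\mathcal N_0(I)+c\,\mathcal R_L(I)-1.$$

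*Proof.* See Appendix B. ∎

**Remark 2.** The disturbed plants in (b) satisfy Assumption 2 uniformly. So for $T_0>0$ and small $\varepsilon$, the controller of Theorem 5 qualifies with a fixed $\Lambda$. If $\delta=0$, the second-order terms in the two theorems agree up to constant factors and an additive constant. If $\delta=\varepsilon^{1/4}$, identification adds $O(\varepsilon^{-1/4})$ samples per unit time. This is below the worst-case order $\varepsilon^{-1/3}$ of the second-order term, but we do not prove it optimal.

**Remark 3.** The choice $\Lambda=\ln(1/\varepsilon)$, $\delta=\varepsilon^{1/4}$ uses no plant constant, and Theorem 5 covers it for all small $\varepsilon$. On any fixed $I\subset(0,\infty)$ with $\int_I\|a\|\,dt>0$, Theorems 5 and 6(a) then give $\mathcal N(I)/\mathcal N_0(I)\to1$.

## IV. Analytical Demonstration

### A. Spacecraft Attitude Control

Consider the rigid spacecraft of [1],
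$$J\dot\omega=-\omega\times J\omega+(I_3-\alpha(t))u+\tau_d(t,q),$$
with unknown constant inertia $J\succ0$ and unknown degradation $\alpha$ satisfying $\sup_t\|\alpha(t)\|<1$. Let the reference $(q^d,\omega^d)$ start at the initial attitude and rate, with $\omega^d$ bounded. Suppose that $\alpha$, $\dot\omega^d$ and $\tau_d$ are bounded and have bounded Lipschitz first derivatives.

Let $e$ be the vector part of the error quaternion, $\omega^e$ the rate error, and $s=\omega^e+\beta e$ with $\beta\succ0$. For $\|e\|\le1/2$ and $q_0=\sqrt{1-\|e\|^2}$,
$$\dot e=\tfrac12(q_0I_3+e^\times)(s-\beta e),\qquad e^T\dot e=\tfrac12q_0\,e^T(s-\beta e).$$
Furthermore,
$$G=J^{-1}(I_3-\alpha),\qquad u_*=(I_3-\alpha)^{-1}\big(J\dot\omega^d+\omega^d\times J\omega^d-\tau_d(t,q^d)\big).$$
Assumption 2 therefore holds, and Theorems 5 and 6 apply. One may take $\delta=0$ when $\alpha$ is constant.

The torques and the degradation used in [1] meet these conditions. Its quintic slew profile does not, because the jerk jumps at the end of the slew. The profile $35\tau^4-84\tau^5+70\tau^6-20\tau^7$ does.

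### B. Comparison of Sampling Rates

The ramp $w=at$, with constant $a\ne0$ and $\mathbf Cf=0$, allows an exact comparison. Rule (12) gives a rate of at most $\frac14\sqrt{\|a\|/\varepsilon}+\Lambda_0/\|a\|$.

At a constant step $h$, the law of [1] with reaching parameter $\gamma$ gives $s_{n+1}=\gamma s_n+ah^2$. Ultimate accuracy $\varepsilon$ then requires a rate of at least $\sqrt{\|a\|/((1-\gamma)\varepsilon)}$. As $\varepsilon\to0$, this is larger by the factor $4/\sqrt{1-\gamma}$, which is about $5.66$ for the value $\gamma=0.5$ used in [1].

A law that places every sample exactly at zero still has intersample error $\|a\|h^2/8$. It loses the factor $\sqrt2$.

## V. Conclusion

An offset target and a cubic timestep rule give VTDC a prescribed ultimate bound at the samples under the Lipschitz hypothesis alone. When the uncertainty has a derivative with a known Lipschitz bound, the same rule is safe between samples. On uncertainties that use at most half of that bound, its sample count has the optimal leading constant and the optimal order of the second term among safe deterministic proactive controllers. That second term stays bounded as the tolerance shrinks exactly when the derivative never vanishes. For small tolerances and zero initial error, the accuracy and the leading term extend to regular unknown plants, including a spacecraft with degraded actuators. Measurement noise, saturation and the optimal cost of identifying a time-varying input matrix are not settled here.

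## Appendix A: Proof of Theorem 5

Implied constants depend only on $N$ and Assumption 2, and not on $n$, $\Lambda$ or $\varepsilon$. We take $\Lambda_*\ge1$ large and $\varepsilon_*$ small, so that in particular $\Lambda\delta\le1/4$. Put $A=1+\sup\|a\|$.

For $t\in[t_n,t_{n+1})$, define
$$z=G_*(u_n-u_*),\qquad\pi=u-u_n,\qquad v=v_n,\qquad w=\dot s-v.$$
The identities (5)–(7) hold with this $w$. Between the instants $t_n$, we have $\dot z=a+O(\|z\|)$ almost everywhere.

By item 2 of Assumption 2, $\|e(t)\|\le(c_2/c_1)\sup_{[0,t]}\|s\|$. Hence, as long as $\|s\|\le3\varepsilon$ and $\|z\|\le1$, the state stays inside the region of that assumption, $u$ is bounded, and

$$\dot s=z+G_*\pi+O(\|x\|),\qquad x=O(\varepsilon).\tag{24}$$

Under these bounds, a probe at $t_n$ has $D^i=z(t_n)+\sqrt\varepsilon\,G_*(t_n)\xi_i+O(\varepsilon^{3/4})$. Consequently

$$\hat G=G_*(t_n)+O(\delta),\qquad\int_{t_n}^{t_{n+1}}\|\pi\|\,dt=N\delta\varepsilon.\tag{25}$$

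*Step 1: start-up.* On $[0,t_0]$ the input is bounded, so $x=O(\varepsilon^2)$ and $D^i=F(0,0)+\sqrt\varepsilon\,G_*(0)\xi_i+O(\varepsilon^2)$. Thus $\hat G=G_*(0)+O(\varepsilon^{3/2})$ and $u_0=u_*(0)+O(\varepsilon^{3/2})$.

On $[t_0,t_2)$ it follows that $z=O(\varepsilon)$. Then (24) gives $\dot s=O(\varepsilon)$, so $x=O(\varepsilon^2)$. Using (24) again, $\dot s=z(t_0)+(t-t_0)a(t_2)+O(\varepsilon^2)$. Therefore

$$s_2=O(\varepsilon^2),\qquad D_2=O(\varepsilon),\qquad\hat a_2=a(t_2)+O(\varepsilon).\tag{26}$$

*Step 2: induction hypothesis.* For $n\ge2$, let $(P_n)$ be the following statement:

- the solution exists on $[0,t_n]$ with $\|s\|\le2\varepsilon$, and $\|z\|\le1$ on $[t_0,t_n)$;
- $\|\hat a_j\|\le A$ for $2\le j\le n$;
- $1/2\le h_{j+1}/h_j\le2$ for $3\le j\le n$.

Step 1 proves $(P_2)$. Assume $(P_n)$. Every estimate below is derived from these fixed bounds, so the constants do not accumulate with $n$.

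By (10), $\sqrt{\varepsilon/A}\le h_j\le(16\varepsilon/\Lambda)^{1/3}$ for $3\le j\le n+1$. In particular, each probe fits inside its step. Write
$$h=h_{n+1},\qquad m=h^3+\delta\varepsilon,$$
and note that $\varepsilon=O(h^2)$ and $h_n\le2h$.

If $\delta>0$, the matrix $\hat G$ used at $t_n$ comes from a probe begun at most $\delta+h_n=O(\delta)$ earlier. If $\delta=0$, then $G_*$ is constant. In both cases,

$$G_*(t_n)\hat G^{-1}-I_N=O(\delta+\varepsilon^{3/2}).\tag{27}$$

*Step 3: local expansion.* By $(P_n)$, or by (26) if $n=2$, we have $D_n=O(\varepsilon/h)$. Also $\|\hat a_n\|\le16\varepsilon/h^2$, so (4) gives $v_n-v_{n-1}=O(\varepsilon/h)=O(h)$.

For $n\ge3$, averaging (24) over $[t_{n-1},t_n)$ and using (25) shows that $z$ has mean $O(h)$ there. Its oscillation is also $O(h)$, so $z=O(h)$ on that step. For $n=2$, this follows from Step 1. The jump of $z$ at $t_n$ is $G_*(t_n)\hat G^{-1}(v_n-v_{n-1})=O(h)$. Gronwall's inequality now gives $z=O(h)$ on $[t_{n-1},t_{n+1})$, and hence $\|z\|\le1$ there.

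On this interval, $z-v$ therefore has derivative $a(t_n)+O(h)$. By (27), its jump at $t_n$ is $O(m/h)$. As long as $\|s\|\le3\varepsilon$, (24) yields
$$w(t)=\text{const}+(t-t_n)a(t_n)+G_*\pi+O(m/h).$$
A probe in the preceding step is possible only if $n\ge3$. It changes $\hat w_n$ by $O(\delta\varepsilon/h_n)=O(m/h)$. Using (25) for the current step as well,

$$\int_{t_n}^{t_n+\tau}(w-\hat w_n)\,dt=\tfrac12\tau(\tau+h_n)a(t_n)+O(m)\tag{28}$$

for every $\tau\le h$ such that $\|s\|\le3\varepsilon$ up to $t_n+\tau$.

*Step 4: accuracy.* By $(P_n)$, the expansion (28) holds on the whole of each earlier step with index $j\ge2$. At the end of that step it gives
$$\hat a_{j+1}=a(t_j)+O(h_{j+1}+\delta\varepsilon/h_{j+1}^2).$$
Together with (26) and the ratio bounds, this shows

$$\hat a_n=a(t_n)+O(m/h^2),\qquad\hat a_{n-1}=a(t_n)+O(m/h^2),\tag{29}$$

the second for $n\ge3$. Hence $E_n(\tau)=O(m)$ by (6) and (28). For $n\ge3$, equation (7) and Lemma 2(ii) also give $s_n-p_{n+1}=O(m)$. On the other hand,
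$$\|p_{n+1}\|=\varepsilon'-\Lambda h^3/16\le\varepsilon-\Lambda m/16.$$
For large $\Lambda_*$, (5) thus yields $\|s\|\le\varepsilon$ on the current step if $n\ge3$. If $n=2$, then $s_2=O(m)$, and (5) yields $\|s\|\le2\|p_3\|+O(m)\le2\varepsilon$. In either case $\|s\|$ never reaches $3\varepsilon$, so the solution and these bounds extend to $t_{n+1}$.

*Step 5: closing the induction.* Taking $\tau=h$ in (28) gives $\hat a_{n+1}=a(t_n)+O(m/h^2)$. Since $m/h^2=O(h+\delta)$ is small, $\|\hat a_{n+1}\|\le A$. By (29) and Lemma 2(i),
$$|h^2/h_{n+2}^2-1|=O(m/\varepsilon)=O(\Lambda^{-1}+\delta),$$
which is at most $1/2$. This proves $(P_{n+1})$. The steps are bounded below, so the solution is global and has the stated bounds.

*Step 6: count.* For $n\ge2$ and $t\in[t_n,t_{n+1}]$, equations (10) and (29) give $16\varepsilon'\le\|a(t)\|h^2+\Lambda h^3+O(m)$. For large $\Lambda_*$, this implies
$$16\varepsilon(1-2\Lambda\delta)\le\|a(t)\|h^2+2\Lambda h^3.$$
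Thus $h\ge(1-2\Lambda\delta)H(\|a(t)\|,2\Lambda)$, with $H$ defined by $\varepsilon$. Since $1/H(\|a(t)\|,2\Lambda)=O(\varepsilon^{-1/2})$, Lemma 2(iii) gives
$$1/h\le\tfrac14\sqrt{\|a(t)\|/\varepsilon}+2\Phi(\|a(t)\|,\Lambda)+O(\Lambda\delta\varepsilon^{-1/2}).$$
Integrate this over the steps contained in $I$. The start-up adds $O(1)$ samples. If $\delta>0$, the later probes add $O(1+|I|/\delta)$ samples, and $1/\delta=\delta\varepsilon^{-1/2}$. This proves (23). ∎

## Appendix B: Proof of Theorem 6

An admissible trajectory has $x=O(\varepsilon)$. By Lemma 3, it suffices to study intervals $[b,b+h]\subset I$ with $h=O(\varepsilon^{1/3})$ inside which $u$ is constant. Let $A=1+\sup\|a\|$. If $h<\sqrt{\varepsilon/A}$, the inequalities required by Lemma 3 hold trivially for small $\varepsilon$. We may therefore assume $\varepsilon=O(h^2)$.

Let $z=G_*(u-u_*)$, and let $Z$ be the supremum of $\|z\|$ on $(b,b+h)$. Then
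$$\dot s=z+O(\varepsilon(1+Z)),\qquad\dot z=a+O(Z).$$
The mean of $\dot s$ has norm at most $2\varepsilon/h=O(h)$. Hence $Z=O(h(1+Z))$, and so $Z=O(h)$. In particular, $u$ is bounded. For each $t\in[b,b+h]$, it follows that $\dot s$ is within $O(h^2)$ of an affine function of slope $a(t)$. Taking the second difference of $s$ as in (21),

$$\|a(t)\|h^2\le12\varepsilon+4\|s(b+h)\|+C_0h^3,\tag{30}$$

where $C_0\ge1$ depends only on the plant. Lemma 3(i), applied with the constant $C_0$, proves (a).

For (b), suppose that $(b,b+h)$ contains no sampling instant. Choose a unit vector $\xi$ such that $G_*(b)\xi$ points along $s(b+h)$, or any unit vector if $s(b+h)=0$. Let $d$ vanish up to time $b$. Let $\ddot d=L\xi$ on $(b,b+h)$, $\ddot d=-L\xi$ on $(b+h,b+2h)$, and $\ddot d=0$ afterwards. For small $\varepsilon$, this $d$ belongs to the stated class, so the disturbed trajectory $\tilde x$ is admissible.

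The controller applies the same input to both trajectories until $b+h$. Gronwall's inequality gives $\tilde x-x=O(Lh^3)$ on $[b,b+h]$, and therefore
$$\tilde s(b+h)=s(b+h)+\tfrac16Lh^3G_*(b)\xi+O(Lh^4).$$
Let $g_0>0$ be a lower bound on the singular values of $G_*$. Since $\|\tilde s(b+h)\|\le\varepsilon$, we obtain $\|s(b+h)\|\le\varepsilon-g_0Lh^3/8$ for small $\varepsilon$. With $L\ge L_*=4C_0/g_0$, inequality (30) becomes
$$\|a(t)\|h^2\le16\varepsilon-g_0Lh^3/4.$$
Lemma 3(ii) proves (b) with $c=\frac14\min\{1,g_0/4\}$. ∎

## References

[1] Y. Kim and H. Cho, "Variable-step time-delay control for proactive aperiodic spacecraft attitude control," arXiv:2608.10770, 2026.

[2] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," in *Proc. IEEE Conf. Decision and Control*, 2012, pp. 3270–3285.

[3] A. Anta and P. Tabuada, "To sample or not to sample: Self-triggered control for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, no. 9, pp. 2030–2042, 2010.

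[4] G. Delimpaltadakis and M. Mazo, "Region-based self-triggered control for perturbed and uncertain nonlinear systems," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 2, pp. 757–768, 2021.

[5] G. de A. Gleizer, K. Madnani, and M. Mazo, "Self-triggered control for near-maximal average inter-sample time," arXiv:2105.03110, 2021.

[6] A. Ilchmann, Z. Ke, and H. Logemann, "Indirect sampled-data control with sampling period adaptation," *Int. J. Control*, vol. 84, no. 2, pp. 424–431, 2011.

[7] L. Lanza *et al.*, "Sampled-data funnel control and its use for safe continual learning," *Syst. Control Lett.*, vol. 192, 2024.

[8] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

[9] K. Youcef-Toumi and O. Ito, "A time delay controller for systems with unknown dynamics," *J. Dyn. Syst. Meas. Control*, vol. 112, no. 1, pp. 133–142, 1990.

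[10] W.-C. Su, S. V. Drakunov, and Ü. Özgüner, "An $O(T^2)$ boundary layer in sliding mode for sampled-data systems," *IEEE Trans. Autom. Control*, vol. 45, no. 3, pp. 482–485, 2000.

[11] T. Nguyen, W.-C. Su, Z. Gajic, and C. Edwards, "Higher accuracy output feedback sliding mode control of sampled-data systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[12] R. Seeber and B. Andritsch, "Proper implicit discretization of the super-twisting controller—without and with actuator saturation," *Automatica*, vol. 173, Art. no. 112027, 2025.

[13] M. Zapf, B. Andritsch, L. Fridman, and M. Horn, "Implicit discretization of PID-like sliding-mode control with third-order output accuracy," arXiv:2611.17863, 2026.

[14] G. Söderlind, "Automatic control and adaptive time-stepping," *Numer. Algorithms*, vol. 31, pp. 281–310, 2002.

[15] C. L. Frenzen, T. Sasao, and J. T. Butler, "On the number of segments needed in a piecewise linear approximation," *J. Comput. Appl. Math.*, vol. 234, no. 2, pp. 437–446, 2010.

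[16] M. Ornik, A. Israel, and U. Topcu, "Control-oriented learning on the fly," arXiv:1709.04889, 2017.

[17] C. de Boor, "Divided differences," *Surv. Approx. Theory*, vol. 1, pp. 46–69, 2005.
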